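# Ensemble controllability up to symmetry for neural reaction–diffusion systems on flat tori

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the system $\partial_t y=Ly+W(t)\tanh(y)+b(t)$ with at least two channels on a flat torus of any dimension. Here $L$ is a fixed diagonal diffusion operator with positive, possibly equal, coefficients, and the controls depend on time only. We consider compact ensembles of continuous initial states with at most finitely many spatially constant members, which includes all finite ensembles.

We show that continuous desired trajectories can be followed with one control and arbitrary uniform accuracy if and only if they keep every Euclidean symmetry within and between the initial states. Their terminal states are reached exactly if the control may be unbounded near the terminal time, which cannot be avoided in general. If no initial state is constant, bounded controls match any finite number of continuous linear outputs exactly.

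## 1 Introduction

In [11], Gugat proves that the neural differential equation $y'=Ly+F(t,y)$ is exactly ensemble controllable in $\mathbb R^d$, $d\ge3$. A single tanh network $F$, whose width grows with $N$, steers $N$ distinct initial states along disjoint trajectories to $N$ distinct targets. The network sees the whole state, so it can cancel the linear operator $L$ along these trajectories.

In neural models for images and patterns, see [6], [16], $L$ is a diffusion operator and the same small network acts at every point in space. Then $L$ cannot be cancelled in this way. The network cannot even distinguish two points, or two members of the ensemble, at which the state has the same value. We determine what remains of ensemble controllability in this situation.

Let $\Lambda\subset\mathbb R^n$ be a lattice of full rank, let $\mathbb T=\mathbb R^n/\Lambda$, and let $\nu_1,\dots,\nu_d>0$. For $y(t,x)\in\mathbb R^d$ we consider

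$$\partial_t y=Ly+W(t)\tanh(y)+b(t),\qquad L=\operatorname{diag}(\nu_1\Delta,\dots,\nu_d\Delta). \tag{1}$$

The function $\tanh$ acts on each component, or *channel*. The source term is a network with $d+1$ frozen neurons, one of them constant. Only the outer weights $W(t)\in\mathbb R^{d\times d}$ and $b(t)\in\mathbb R^d$ are controlled. A *step control* is piecewise constant with finitely many pieces.

The ensemble is indexed by a compact metric space $J$, for example $J=\{1,\dots,N\}$. Put $X=J\times\mathbb T$. A *family* is a continuous function $f$ on $X$ with scalar or vector values. We regard its members $f^j=f(j,\cdot)$ as periodic functions on $\mathbb R^n$. The state space is $Y=C(X;\mathbb R^d)$, normed by the maximum over $X$ and over the channels. The semigroup $e^{tL}$ is contractive on $Y$. For each step control, (1) has a unique global mild solution, which depends Lipschitz continuously on the initial state.

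The set of *symmetries* of a family $f$ is

$$S(f)=\{(j,k,g):\ j,k\in J,\ g\text{ an isometry of }\mathbb R^n,\ f^k\circ g=f^j\}.$$

The isometry $g$ need not preserve $\Lambda$. The families with a given set of symmetries form a closed linear space.

Solutions of (1) inherit the symmetries of the initial ensemble. Our main result, Theorem 3 in Section 4, says that there is no other obstruction. Assume that $d\ge2$ and that at most finitely many members of $y_0\in Y$ are constant. Then a continuous path $y^{desi}$ starting at $y_0$ can be followed with arbitrary accuracy if and only if

$$S(y_0)\subset S(y^{desi}(t))\quad\text{for all }t\in[0,T].$$

With controls that are locally bounded on $[0,T)$, the state $y^{desi}(T)$ is reached exactly. For $d=2$ this takes six scalar controls, whatever the space dimension, the time horizon and the size of the ensemble.

For ordinary differential equations, ensemble controllability is studied in [1], [7], [18], and generic equivariant systems in [2]. In [14] and [5], universal approximation is shown for flows on a fixed pixel grid with trainable convolutions. In [19], Yarotsky constructs a universal model for maps that commute with the rigid motions of the plane. It uses directional derivatives and a growing number of channels. In (1) the only spatial operator is a fixed Laplacian, and no channel is added.

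Partial differential equations with finitely many scalar controls are treated by the saturation method of Agrachev and Sarychev [3]. In [17] and [9], it gives approximate controllability of a single parabolic state by additive and bilinear controls, respectively. In [4], saturation is derived from a Stone–Weierstrass theorem. In these works the controls multiply prescribed spatial profiles, which break the symmetry. System (1) has no such profiles, so all spatial information must be extracted from the state. To our knowledge, its reachable states have not been characterized before, even for $N=1$.

Our proof also has the form of a saturation argument. It uses classical averaging [12] and the generation of Lie brackets by fast oscillations [13]. The idea of obtaining new directions by conjugating the Laplacian appears in [8], [9]. The main new ingredients are the following.

- A wave of small amplitude that travels through the *values* of one channel turns an available source $p$ into the source $(\partial_t-\nu\Delta)p$, without large excursions of the state (Lemma 4).
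- The sources obtained in this way distinguish any two points that are not related by a symmetry (Theorem 1). This is akin to results on metric foliations [10] and Laplacian algebras [15], but we prove it directly.

The following example shows that one channel is not enough. Let $d=n=1$, $\Lambda=2\pi\mathbb Z$, $y_0^1=\cos x$ and $y_0^2=3+\cos x$. Exchanging the two states preserves all symmetries. However, the comparison principle gives $y^1(t)\le y^2(t)$ for every control, so the exchange cannot be approximated.

Section 2 contains auxiliary results on symmetries. In Section 3 we steer one channel with the help of the others. Section 4 contains the controllability theorems, and Section 5 an example.

## 2 Auxiliary results on symmetries

First we show that symmetries are neither lost nor created.

**Lemma 1.** *For every $d\ge1$ and every step control, the solution of (1) satisfies $S(y(t))=S(y(0))$ for all $t\ge 0$.*

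**Proof.** It suffices to treat a constant control, which we continue to $[0,\infty)$. Since the heat kernel is radial, $y^k(t,gx)$ and $y^j(t,x)$ are mild solutions of the same equation on $\mathbb R^n$, bounded on bounded time intervals. If they agree at a time $t_1\ge0$, then they agree for all $t\ge t_1$ by uniqueness.

The nonlinearity is a real-analytic map of $C(\mathbb T;\mathbb R^d)$, and $L$ generates an analytic semigroup on this space. Hence solutions are real-analytic in $t>0$, see [12, Section 3.4]. So the two solutions agree for all $t>0$, and by continuity for $t=0$. ∎

In particular, the heat flow does not change the symmetries of a family. A member $f^j$ is constant if and only if $(j,j,g)\in S(f)$ for all translations $g$. Thus the set of indices of constant members does not change either.

The next lemma stores the information of two channels in one. We call a family *analytic* if all its members are real-analytic. The heat flow makes every family analytic.

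**Lemma 2.** *Let $u,v$ be analytic scalar families. There is a continuous function $\psi:\mathbb R\to\mathbb R$ such that the families $v_\varepsilon=v+\varepsilon\psi(u)$, $\varepsilon>0$, have the following properties.*

1. *If $v_\varepsilon^j$ is constant, then $u^j$ and $v^j$ are constant.*
2. *If at most finitely many $u^j$ are constant, then $S(v_\varepsilon)=S(u)\cap S(v)$ for all but finitely many $\varepsilon$.*

**Proof.** Let $s_1,s_2,\dots$ be distinct points that are dense in a bounded open interval containing the range of $u$. Define

$$\psi(s)=\sum_{m\ge1}\frac1{m!}\max(s-s_m,0).$$

This function is convex and Lipschitz continuous, and it is strictly increasing on that interval. The jump $\iota(s)$ of $\psi'$ equals $1/m!$ at $s=s_m$ and vanishes elsewhere.

For $a\in C^1(\mathbb R)$, the right derivative of $\psi\circ a$ exceeds the left derivative by $|a'|\,\iota(a)$. If $a$ is not constant, this is positive somewhere. Hence $\psi(u^j)$ is differentiable only if $u^j$ is constant, and part 1 follows.

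In part 2 the inclusion $\supset$ is clear. Let $(j,k,g)\in S(v_\varepsilon)$, and put $a=u^j$ and $\tilde a=u^k\circ g$. It suffices to show that $a=\tilde a$. The function $\psi(a)-\psi(\tilde a)$ is smooth, so along every straight line we have

$$|a'|\,\iota(a)=|\tilde a'|\,\iota(\tilde a). \tag{2}$$

Thus $a$ and $\tilde a$ are both constant or both nonconstant.

Suppose that they are nonconstant. By analyticity, the points $x$ at which both gradients are nonzero are dense. Through such a point choose a line along which both derivatives are nonzero at $x$. For a sequence of indices $m\to\infty$, there are points $x_m\to x$ on this line with $a(x_m)=s_m$. By (2), $\tilde a(x_m)=s_{m'}$ for some $m'$, and $m!/m'!$ stays bounded and bounded away from zero. This forces $m'=m$ for large $m$. Hence $a(x)=\tilde a(x)$, and $a=\tilde a$ by density.

Suppose that they are constant. Then $\max v^j+\varepsilon\psi(a)=\max v^k+\varepsilon\psi(\tilde a)$. If $a\ne\tilde a$, this equation determines $\varepsilon$. There are only finitely many such pairs $(j,k)$, and we exclude the corresponding values of $\varepsilon$. ∎

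### 2.1 A separation result

Let $u_0$ be a vector-valued family, and let its components evolve freely: $u_l(t)=e^{t\nu_l\Delta}u_{0,l}$. Fix $\nu>0$ and put

$$D=\partial_t-\nu\Delta .$$

Let $\mathcal A$ be the smallest real algebra of functions on $(0,\infty)\times X$ that contains $1$ and all $u_l$ and is invariant under $D$. Its elements are polynomials in the $u_l$ and their spatial derivatives. In particular they are analytic in $x$, and $\mathcal A$ is spanned by countably many of them.

**Theorem 1.** *Let $s>0$, $j,k\in J$ and $x,x'\in\mathbb R^n$. Assume that*

$$p^j(s,x)=p^k(s,x')\quad\text{for all }p\in\mathcal A. \tag{3}$$

*Then there is an isometry $g$ with $gx=x'$ and $(j,k,g)\in S(u_0)$.*

**Proof.** The identity

$$2\nu\,\nabla p\cdot\nabla q=p\,Dq+q\,Dp-D(pq)$$

shows that $\nabla p\cdot\nabla q\in\mathcal A$ for $p,q\in\mathcal A$. In Steps 1–3 we omit the time $s$. Define the subspace

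$$H^j_x=\{\nabla p^j(x):p\in\mathcal A\}\subset\mathbb R^n .$$

Call $x$ *regular* for $j$ if it maximizes $\dim H^j_x$. The regular points form an open set. Its complement lies in the zero set of a nonzero analytic function, so it has measure zero.

*Step 1. Condition (3) propagates along gradient directions.* We claim that

$$\nabla^mp\,[\nabla q_1,\dots,\nabla q_m]\in\mathcal A\qquad\text{for all }p,q_1,\dots,q_m\in\mathcal A .$$

This holds for $m=1$. The induction step follows by polarization from

$$\nabla^{m+1}p\,[\nabla q,\dots,\nabla q]=\nabla q\cdot\nabla\big(\nabla^mp\,[\nabla q,\dots,\nabla q]\big)-\frac m2\,\nabla^mp\,\big[\nabla|\nabla q|^2,\nabla q,\dots,\nabla q\big].$$

Consequently, (3) implies

$$p^j\big(x+\lambda\nabla q^j(x)\big)=p^k\big(x'+\lambda\nabla q^k(x')\big)\qquad(p,q\in\mathcal A,\ \lambda\in\mathbb R), \tag{4}$$

because both sides are analytic in $\lambda$ and have the same Taylor series at $0$. Moreover, (3) gives $|\nabla q^j(x)|=|\nabla q^k(x')|$ for all $q\in\mathcal A$. Hence $\nabla q^j(x)\mapsto\nabla q^k(x')$ is a well-defined linear isometry $R$ of $H^j_x$ onto $H^k_{x'}$.

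*Step 2. If $x$ is regular for $j$, then every $p^j$ is invariant under the translations in $(H^j_x)^\perp$.* We omit $j$. Let $V=H_x^\perp$, and choose $p_1,\dots,p_r\in\mathcal A$ whose gradients form a basis of $H_x$. Since $r$ is maximal, their gradients form a basis of $H_z$ for all $z$ near $x$. Near $x$, their common level set is therefore a manifold with tangent space $V$ at $x$, on which all $p\in\mathcal A$ are constant.

Given $\xi\in V$, take a smooth curve $c$ in this manifold with $c(0)=x$ and $c'(0)=\xi$. Fix $q\in\mathcal A$ and put $B=\nabla^2q(x)$ and $z_\lambda=x+\lambda\nabla q(x)$. By (4), the function $\sigma\mapsto p\big(c(\sigma)+\lambda\nabla q(c(\sigma))\big)$ is constant. Differentiating once and twice at $\sigma=0$ gives

$$\nabla p(z_\lambda)\cdot(\xi+\lambda B\xi)=0,\qquad \nabla^2p(z_\lambda)[\xi+\lambda B\xi,\ \xi+\lambda B\xi]=O(1+|\lambda|).$$

Linear flows on a torus are recurrent, so there are $\lambda_m\to\infty$ with $z_{\lambda_m}\to x$ modulo $\Lambda$. We divide the two relations by $\lambda_m$ and $\lambda_m^2$, respectively, and obtain in the limit

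$$\nabla p(x)\cdot B\xi=0,\qquad \nabla^2p(x)[B\xi,B\xi]=0\qquad(p\in\mathcal A,\ \xi\in V).$$

The first equation says that $BV\subset V$. The second, with $p=q$, says that $\xi\cdot B^3\xi=0$ on $V$. Since $B$ is symmetric, it follows that $B$ vanishes on $V$, and thus its range lies in $H_x$.

This holds at every regular point and for every $q$. So the derivatives of the frame $\nabla p_1,\dots,\nabla p_r$ lie in the span of the frame, and $H_z$ is constant near $x$. For $\xi\in V$ and $p\in\mathcal A$, the function $\xi\cdot\nabla p$ therefore vanishes near $x$. By analyticity it vanishes everywhere.

*Step 3. The theorem holds if $x$ and $x'$ are regular for $j$ and $k$, respectively.* Extend $R$ to an orthogonal map of $\mathbb R^n$. By (4) and Step 2, we have $u^j(s,x+\zeta)=u^k(s,x'+R\zeta)$ for all $\zeta\in\mathbb R^n$. This is a symmetry of $u(s)$, and by Lemma 1 it is a symmetry of $u_0$.

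*Step 4. The general case.* For $p\in\mathcal A$ and $0\le t<s$ define

$$\varphi(t)=\big(e^{t\nu\Delta}p^j(s-t)\big)(x)-\big(e^{t\nu\Delta}p^k(s-t)\big)(x').$$

Differentiation with respect to $t$ replaces $p$ by $-Dp$. So (3) implies that $\varphi$ vanishes to infinite order at $0$.

The Fourier coefficients $\hat p^{\,j}(\tau,\kappa)$ are holomorphic in $\operatorname{Re}\tau>0$. On compact subsets of this half-plane they are bounded by $Ce^{-c|\kappa|^2}$ for some $C,c>0$. Indeed, this holds for the $u_l$, and it is preserved by products and spatial derivatives. Hence the series

$$\sum_\kappa\hat p^{\,j}(s-t,\kappa)\,e^{-\nu t|\kappa|^2+i\kappa\cdot x}$$

is holomorphic in $t$ in a complex neighbourhood of $[0,s)$. The same is true for $k$ and $x'$. Therefore $\varphi=0$ on $[0,s)$.

Let $\delta>0$. Let $Z$ and $Z'$ be Gaussian vectors with means $x$ and $x'$ and covariance matrix $2\nu t\,\mathrm{Id}$. For sufficiently small $t\in(0,s)$, there are compact sets $K$ and $K'$ in the $\delta$-balls around $x$ and $x'$ such that

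$$\mathbb P(Z\in K)>\tfrac12,\qquad \mathbb P(Z'\in K')>\tfrac12,$$

and such that their points are regular at time $s-t$ for $j$ and $k$, respectively.

Let $p_1,p_2,\dots$ span $\mathcal A$, and put $\Pi^j(z)=(p_m^j(s-t,z))_{m\ge1}$. The random sequences $\Pi^j(Z)$ and $\Pi^k(Z')$ take values in a compact product of intervals. They have the same mixed moments, since $\mathcal A$ is an algebra and $\varphi(t)=0$ for all $p$. So they have the same law.

The compact sets $\Pi^j(K)$ and $\Pi^k(K')$ both have measure greater than $1/2$ under this law, so they intersect. Thus (3) holds at time $s-t$ for some $z\in K$ and $z'\in K'$. Step 3 gives $(j,k,g_\delta)\in S(u_0)$ with $g_\delta z=z'$. Since the orthogonal group is compact, the isometries $g_\delta$ converge along a sequence $\delta\to0$. Their limit $g$ has the required properties. ∎

## 3 Neural steering of a single channel

In this section $d\ge2$, and the control acts only on one channel $v=y_i$. The other channels $u=(y_l)_{l\ne i}$ evolve freely from time $0$. With $\nu=\nu_i$ and $D=\partial_t-\nu\Delta$, the equation for $v$ is

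$$Dv=b_i(t)+W_{ii}(t)\tanh v+\sum_{l\ne i}W_{il}(t)\tanh u_l . \tag{5}$$

We fix a compact interval $I\subset(0,\infty)$. All functions may depend on $(j,x)\in X$, which we omit from the notation. A function is *smooth* if its derivatives of all orders in the variables other than $j$ exist and are jointly continuous in all variables.

We use two standard facts about equations $Dv=f(t,v)$ with smooth $f$ and smooth initial value. First, the solution exists and is smooth as long as it remains bounded. Second, by Gronwall's inequality, a solution on a compact time interval persists and changes uniformly little if $f$ is changed by a small amount in the locally uniform sense. The perturbed source may be piecewise smooth in $t$.

We also need the following form of the averaging principle.

**Lemma 3.** *Let $G(\theta,t,q,\xi)$ be smooth and $2\pi$-periodic in $\theta$, with mean value $\bar G(t,q,\xi)$. Let $\bar q$ be a smooth solution of $D\bar q=\bar G(t,\bar q,\nabla\bar q)$ on $[\alpha,\beta]$. Then there is $C>0$ such that, for all large $\omega$, every smooth solution of*

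$$Dq=G\big(\omega(t-\alpha),t,q,\nabla q\big),\qquad q(\alpha)=\bar q(\alpha),$$

*on an interval $[\alpha,\beta']\subset[\alpha,\beta]$ satisfies $|q-\bar q|\le C/\omega$.*

**Proof.** The function

$$Q(\theta,t)=\int_0^\theta\big[G(\vartheta,t,\bar q,\nabla\bar q)-\bar G(t,\bar q,\nabla\bar q)\big]\,d\vartheta$$

is smooth and periodic in $\theta$. Put $\theta=\omega(t-\alpha)$ and $\tilde q=\bar q+\omega^{-1}Q(\theta,t)$. Then $\tilde q(\alpha)=q(\alpha)$, and

$$|D\tilde q-G(\theta,t,\tilde q,\nabla\tilde q)|\le C_1/\omega$$

with $C_1>0$ independent of $\omega\ge1$. Let $\ell$ bound $|\partial_qG|$ for $|q|\le\max|\bar q|+1$ and $|\xi|\le\max|\nabla\bar q|+1$. Put $e(t)=C_1\omega^{-1}\exp((\ell+2)(t-\alpha))$.

Suppose that $q-\tilde q-e$ reaches the value zero, and consider a point where this happens for the first time. There we have $\nabla q=\nabla\tilde q$ and $D(q-\tilde q-e)\ge0$. But for large $\omega$ we also have

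$$D(q-\tilde q-e)\le\ell e+C_1/\omega-(\ell+2)e<0$$

at this point. Hence $q<\tilde q+e$. In the same way, $q>\tilde q-e$. ∎

We call a continuous function $v$ on $[\alpha,\beta]\times X$, with $[\alpha,\beta]\subset I$, *trackable* if it is a uniform limit of solutions of (5) with step controls and initial value $v(\alpha)$. Uniform limits of trackable functions with a common initial value are trackable. A function that is trackable on two adjacent intervals is trackable on their union. To see this, choose the second control first and use continuous dependence on the initial value.

Let $\mathcal F$ be the set of smooth functions $f(t,v)$ on $I\times X\times\mathbb R$ such that, for every $c\in\mathbb R$, all smooth solutions of $Dv=cf(t,v)$ on compact subintervals of $I$ are trackable. Let $\mathcal P$ be the set of elements of $\mathcal F$ that do not depend on $v$. By (5), we have $\tanh v\in\mathcal F$ and $1,\tanh u_l\in\mathcal P$.

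**Lemma 4.**

1. *$\mathcal F$ is a vector space. It is invariant under multiplication by smooth functions of $t$, and it contains every smooth function that is a locally uniform limit of its elements.*
2. *If $f\in\mathcal F$ and $p\in\mathcal P$, then $p\,\partial_vf\in\mathcal F$.*
3. *If $p_1,\dots,p_r\in\mathcal P$ and $\Phi\in C^\infty(\mathbb R^{r+2})$, then $\Phi(t,v,p_1,\dots,p_r)\in\mathcal F$.*
4. *If $p\in\mathcal P$, then $Dp\in\mathcal P$.*

**Proof.** We work on $[\alpha,\beta]\subset I$ and write $\theta=\omega(t-\alpha)$. The function $v$ is the solution to be tracked. The function $w$ solves an auxiliary equation without gradient terms, with $w(\alpha)=v(\alpha)$. In each case the estimate of Lemma 3 bounds $w$, so $w$ exists on all of $[\alpha,\beta]$ for large $\omega$.

*1.* The assertion on limits follows from Gronwall's inequality. For $f\in\mathcal F$ and a smooth function $\chi(t)$, approximate $\chi$ uniformly by step functions. The resulting solutions are trackable piece by piece, and they converge. Hence $\chi f\in\mathcal F$.

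Let $f_1,f_2\in\mathcal F$ and $Dv=c(f_1+f_2)$. Choose smooth $2\pi$-periodic functions $\chi_1,\chi_2$ with mean value $1$ that vanish on $[\pi,2\pi]$ and $[0,\pi]$, respectively. The solution of

$$Dw=c\chi_1(\theta)f_1(t,w)+c\chi_2(\theta)f_2(t,w)$$

is trackable on each half period, and therefore on $[\alpha,\beta]$. By Lemma 3 it converges to $v$ as $\omega\to\infty$.

*2.* The constant $c$ can be absorbed into $f$, so let $Dv=p\,\partial_vf(t,v)$. For $\varepsilon>0$ consider

$$Dw=\omega\varepsilon p\cos\theta+\frac2\varepsilon f(t,w)\sin\theta .$$

By part 1, $w$ is trackable. The function $q=w-\varepsilon p\sin\theta$ satisfies

$$Dq=\frac2\varepsilon f(t,q+\varepsilon p\sin\theta)\sin\theta-\varepsilon\,(Dp)\sin\theta .$$

The mean value of the right-hand side is $p\,\partial_vf(t,q)+O(\varepsilon)$, locally uniformly in $q$. So for small $\varepsilon$ the averaged solution exists and is close to $v$. By Lemma 3, $w$ is arbitrarily close to $v$ if we first choose $\varepsilon$ small and then $\omega$ large.

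*3.* By part 2 with $p=1$, all derivatives of $\tanh v$ lie in $\mathcal F$. The $m$-th derivative is a polynomial in $\tanh v$ of degree exactly $m+1$. So $\mathcal F$ contains all polynomials in $\tanh v$, and by the Weierstrass theorem all powers $v^m$.

Repeated use of part 2 now gives all monomials in $v,p_1,\dots,p_r$. By part 1 we obtain all polynomials in $t,v,p_1,\dots,p_r$, and then all smooth functions of these quantities.

*4.* Let $Dv=c\,Dp$, and define $M$ by $(2/\sqrt3-1)M=c$. For $\delta>0$ put

$$\phi(\theta,q)=q+\frac\delta2\sin\Big(\frac q\delta+\theta\Big).$$

Since $\phi_q=1+\frac12\cos(q/\delta+\theta)\ge\frac12$, the relation

$$w+Mp=\phi(\theta,q) \tag{6}$$

defines $q$ as a smooth function of $(t,w,p)$. Consider the equation

$$Dw=\omega\,\phi_\theta(\theta,q).$$

By part 3, its solution is trackable. We apply $D$ to (6). The terms with the factor $\omega$ cancel, and we obtain

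$$Dq=\frac{M\,Dp}{\phi_q}+\nu\,\frac{\phi_{qq}}{\phi_q}\,|\nabla q|^2 .$$

For fixed $q$, the mean value of $1/\phi_q$ with respect to $\theta$ is $2/\sqrt3$. The mean value of $\phi_{qq}/\phi_q=\delta^{-1}\partial_\theta\log\phi_q$ is zero. So the averaged equation is

$$D\bar q=\frac2{\sqrt3}\,M\,Dp=(M+c)\,Dp .$$

Its initial value $\bar q(\alpha)=q(\alpha)$ does not depend on $\omega$.

The function $\bar q-Mp-v$ solves the homogeneous heat equation, and by (6) its initial value is bounded by $\delta/2$. Also $|w+Mp-q|\le\delta/2$ at all times. Lemma 3 therefore gives

$$|w-v|\le\delta+C/\omega,$$

where $C$ depends on $\delta$ but not on $\omega$. Hence $v$ is trackable. ∎

We can now add to one channel any function that has the symmetries of the others. Let $e_i$ denote the $i$-th unit vector.

**Theorem 2.** *Let $y\in Y$, let $i\in\{1,\dots,d\}$, and let $h$ be a scalar family with $S((y_l)_{l\ne i})\subset S(h)$. For every $\varepsilon>0$ and all sufficiently small $\tau>0$, there is a step control on $[0,\tau]$, acting only on channel $i$, with the following property. The solution of (1) that starts at $y$ stays within distance $\varepsilon$ of the segment from $y$ to $y+he_i$, and it ends within distance $\varepsilon$ of $y+he_i$.*

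**Proof.** Use the zero control on $[0,\tau/2]$, and put $I=[\tau/2,\tau]$. By part 3 of Lemma 4, $\mathcal P$ is an algebra that contains $t$. It also contains $u_l=\operatorname{artanh}(\tanh u_l)$, because $\tanh u_l$ has compact range in $(-1,1)$. By part 4, it contains the restriction to $I\times X$ of the algebra $\mathcal A$ from Section 2.1.

By Theorem 1, the function $h$ takes the same value at any two points of $I\times X$ that $\mathcal P$ does not separate. By the Stone–Weierstrass theorem, $h$ lies in the uniform closure of $\mathcal P$. Choose $p\in\mathcal P$ with $|p-2h/\tau|\le\varepsilon/(2\tau)$. The function

$$v(t)=e^{t\nu\Delta}y_i+\int_{\tau/2}^te^{(t-s)\nu\Delta}p(s)\,ds,\qquad t\in I,$$

is a smooth solution of $Dv=p$, so it is trackable.

By strong continuity of the heat semigroup, $v(t)$ differs from $y_i+(2t/\tau-1)h$ by at most $\varepsilon/4+o(1)$ as $\tau\to0$. The free evolution of the other channels, and that of channel $i$ on $[0,\tau/2]$, changes them by $o(1)$. A control that tracks $v$ with accuracy $\varepsilon/4$ therefore has the required property. ∎

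## 4 Exact ensemble control

The following theorem is our main result.

**Theorem 3.** *Let $n\ge1$, $d\ge2$, $\nu_1,\dots,\nu_d>0$ and $T>0$. Assume that at most finitely many members of $y_0\in Y$ are constant. Let $y^{desi}\in C([0,T];Y)$ with $y^{desi}(0)=y_0$. For the solutions $y$ of (1) with $y(0)=y_0$, the following statements are equivalent.*

1. *$S(y_0)\subset S(y^{desi}(t))$ for all $t\in[0,T]$.*
2. *For every $\varepsilon>0$ there is a step control such that $\|y(t)-y^{desi}(t)\|\le\varepsilon$ on $[0,T]$.*
3. *For every $\varepsilon>0$ there is a control on $[0,T)$, which is a step control on every compact subinterval, such that $\|y(t)-y^{desi}(t)\|\le\varepsilon$ on $[0,T)$ and*
$$\lim_{t\to T}y(t)=y^{desi}(T)\quad\text{in }Y.$$

*In particular, a target $y_T\in Y$ can be reached exactly in the sense of statement 3 if and only if $S(y_0)\subset S(y_T)$.*

The proof rests on the following local statement.

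**Lemma 5.** *Let $d\ge2$, let $U\subset Y$ be an open ball, and let $y_0,z\in U$ with $S(y_0)\subset S(z)$. Assume that at most finitely many members of $y_0$ are constant. For all $\tau,\eta>0$ there is a step control of duration less than $\tau$ such that the solution starting at $y_0$ stays in $U$ and ends within distance $\eta$ of $z$.*

**Proof.** Let $\mathcal R$ be the set of $y\in U$ for which there is $\tau'<\tau$ such that $y$ is a limit of end states of solutions with step controls that start at $y_0$, stay in $U$ and have duration at most $\tau'$. Then $y_0\in\mathcal R$. Continuous dependence on the initial state gives two rules for $y\in\mathcal R$, the second by Theorem 2.

- **(R1)** We have $e^{\sigma L}y\in\mathcal R$ for all small $\sigma>0$.
- **(R2)** If $y+he_i\in U$ and $S((y_l)_{l\ne i})\subset S(h)$, then $y+he_i\in\mathcal R$.

*Step 1. There is an analytic $y\in\mathcal R$ with $S(y_d)=S(y)=S(y_0)$.* For $i\ne l$, by *merging channel $l$ into channel $i$* we mean the following operation. First apply (R1), which makes all channels analytic. Then use (R2) to replace $y_i$ by $y_i+\varepsilon\psi(y_l)$, with $\psi$ from Lemma 2 and small $\varepsilon>0$.

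The first part preserves the symmetries of each channel, by Lemma 1. The second part is an invertible pointwise transformation of $y$. So the operation preserves $S(y)$.

Starting from $y_0$, merge the channels $2,\dots,d$ into channel $1$. By part 1 of Lemma 2, $y_1^j$ is then constant only if $y_0^j$ is constant.

Next, for $l=2,\dots,d$, merge channel $l-1$ into channel $l$, avoiding the exceptional values of $\varepsilon$. By Lemma 2 and induction, the new channel $y_l$ has at most finitely many constant members, and

$$S(y_l)=S(y_1)\cap\dots\cap S(y_l).$$

Thus $S(y_d)=S(y)=S(y_0)$. A last application of (R1) makes $y$ analytic.

*Step 2. Approach to the target.* Put $\rho=y_d$ and

$$z'=e^{\sigma L}z+\varepsilon\psi(\rho)e_1 .$$

For small $\sigma,\varepsilon>0$ we have $z'\in U$ and $\|z'-z\|<\eta$. Moreover $S(y_0)\subset S(z')$. By Lemma 2 we can choose $\varepsilon$ such that $S(z_1')=S(y_0)$.

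Now replace $y_i$ by $z_i'$ for $i=1,\dots,d$, in this order. All intermediate states lie in $U$, since $U$ is a product of balls. Each increment has all the symmetries in $S(y_0)$. At each stage, one of the other channels has exactly these symmetries, namely $\rho$ for $i=1$ and $z_1'$ for $i\ge2$. So (R2) applies, and $z'\in\mathcal R$. ∎

**Proof of Theorem 3.** By Lemma 1, each of statements 2 and 3 implies statement 1, because symmetries pass to uniform limits.

Assume statement 1, and define

$$\mu(\sigma)=\sup\big\{\|e^{sL}y^{desi}(t)-y^{desi}(t')\|:\ 0\le s\le\sigma,\ |t-t'|\le\sigma\big\}.$$

Since $y^{desi}$ is uniformly continuous and has compact range, $\mu(\sigma)\to0$ as $\sigma\to0$. Take times $0=t_0<t_1<\dots$ in $[0,T]$, and put

$$\eta_m=t_{m+1}-t_m,\qquad \delta_m=\eta_m+\mu(\eta_m),\qquad \delta_{-1}=0 .$$

Suppose that a step control on $[0,t_m]$ gives $\|y(t_m)-y^{desi}(t_m)\|\le\delta_{m-1}$. This is true for $m=0$. By Lemma 1, we have $S(y(t_m))=S(y_0)$, and $y(t_m)$ has at most finitely many constant members.

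Apply Lemma 5 with the initial state $y(t_m)$, the target $z=y^{desi}(t_m)$, the ball of radius $\delta_{m-1}+\eta_m$ around $z$, and $\tau=\eta=\eta_m$. Afterwards use the zero control until $t_{m+1}$. In the first phase, the distance to $y^{desi}(t)$ is at most $\delta_{m-1}+\delta_m$. In the second phase it is at most $\delta_m$, because $e^{sL}$ is contractive. So the induction continues, and

$$\|y(t)-y^{desi}(t)\|\le\delta_{m-1}+\delta_m\qquad\text{for }t\in[t_m,t_{m+1}].$$

A sufficiently fine finite partition of $[0,T]$ gives statement 2. A sufficiently fine infinite partition with $t_m\uparrow T$ gives statement 3, because then $\delta_m\to0$.

In the last assertion, necessity follows from Lemma 1. For sufficiency, take the segment from $y_0$ to $y_T$ as the desired trajectory. ∎

**Remark 1.** For finite $J$, a dense set of initial ensembles can be steered to *every* target. Assume that the first channel of each $y_0^j$ is smooth and attains its maximum at a single point of $\mathbb T$, and that the maximal values are distinct. Assume also that the Hessian at this point has simple eigenvalues, and that the third derivative along each eigenvector is nonzero.

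Then a symmetry $(j,k,g)$ has $j=k$ and maps the maximum point to a lattice translate. Its linear part maps each eigenvector to itself or to its negative, and the third derivatives exclude the negative. So $g$ is a lattice translation, and the symmetry condition holds for every target.

**Remark 2.** Let $J$ be a compact subset of $C(\mathbb T;\mathbb R^d)$ with at most finitely many constant functions, and let $y_0^j=j$. Then Theorem 3 is a universal approximation theorem for operators. A continuous map $\Psi:J\to C(\mathbb T;\mathbb R^d)$ is a uniform limit of time-$T$ maps of (1) if and only if $\tilde f\circ g=f$ implies $\Psi(\tilde f)\circ g=\Psi(f)$, for all $f,\tilde f\in J$ and all isometries $g$.

The assumption on constants cannot be dropped. On constant states, (1) generates orientation-preserving diffeomorphisms of $\mathbb R^d$. By degree theory, these cannot approximate a reflection uniformly on a ball.

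**Remark 3.** Theorem 3 also applies on a rectangular box with Neumann boundary conditions. The symmetries are then those of the even periodic extensions.

In statement 3 the control cannot be bounded in general. A bounded control gives a terminal state that is $C^1$ in $x$, whereas the target may be merely continuous. However, step controls suffice to match finitely many outputs exactly, such as pixel values, Fourier coefficients or linear class scores.

**Theorem 4.** *Let $d\ge2$ and $T>0$. Assume that no member of $y_0\in Y$ is constant, and let $y_T\in Y$ satisfy $S(y_0)\subset S(y_T)$. Let $\pi:Y\to\mathbb R^r$ be linear and continuous. For every $\varepsilon>0$ there is a step control such that the solution starting at $y_0$ satisfies*

$$\|y(T)-y_T\|\le\varepsilon\qquad\text{and}\qquad\pi y(T)=\pi y_T .$$

**Proof.** All reachable states lie in the linear space $E=\{z\in Y:S(y_0)\subset S(z)\}$. After replacing $\mathbb R^r$ by $\pi(E)$, we can choose $z^{(1)},\dots,z^{(r)}\in E$ that $\pi$ maps to the unit vectors. Put

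$$z(c)=y_T+\sum_{m=1}^r c_mz^{(m)},\qquad c\in K=[-\delta,\delta]^r,$$

where $\delta>0$ is so small that $\|z(c)-y_T\|\le\varepsilon/2$ on $K$.

Step 1 in the proof of Lemma 5 provides an analytic scalar family $\rho$ with $S(\rho)=S(y_0)$. It has no constant members. Let $\eta>0$, and choose $\sigma,\varepsilon'>0$ so small that

$$z'(c)=e^{\sigma L}z(c)+\varepsilon'\psi(\rho)e_1$$

is within distance $\eta$ of $z(c)$ for all $c\in K$. Apply Lemma 2 with the index set $J\times K$. For suitable $\varepsilon'$, every symmetry $((j,c),(k,c'),g)$ of $z_1'$ then satisfies $(j,k,g)\in S(y_0)$.

Consider system (1) with $d+r$ channels, the index set $J\times K$ and the initial state $(\rho,\dots,\rho,c)$. The additional diffusion coefficients are set to $1$. Use Theorem 2 to replace channel $i$ by $z_i'(c)$ for $i=1,\dots,d$, in this order. At each stage, every symmetry of the other channels has $c=c'$ and $(j,k,g)\in S(y_0)$. It is therefore a symmetry of the increment, as required. The $d$ controls can be concatenated with arbitrary final accuracy if we choose the last one first.

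The last $r$ channels remain equal to $c$. They enter the first $d$ equations only as an additional bias that is linear in $\tanh c$. So we obtain step controls for the original system, of a common duration $\tau<T$, that steer $(\rho,\dots,\rho)$ to within distance $2\eta$ of $z(c)$. Their switching times do not depend on $c$, and their values are continuous in $c$.

By Theorem 3, a step control on $[0,T-\tau]$ that does not depend on $c$ brings $y_0$ arbitrarily close to $(\rho,\dots,\rho)$. Concatenation gives terminal states $y(T;c)\in E$ that are continuous in $c$ and satisfy $\|y(T;c)-z(c)\|\le3\eta$.

For sufficiently small $\eta\le\varepsilon/6$, the map $c\mapsto\pi(z(c)-y(T;c))$ sends $K$ into itself. By Brouwer's theorem it has a fixed point $c$. Since $\pi z(c)=\pi y_T+c$, this fixed point satisfies $\pi y(T;c)=\pi y_T$. Moreover, $\|y(T;c)-y_T\|\le3\eta+\varepsilon/2\le\varepsilon$. ∎

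## 5 Example: Two stripe patterns

Let $n=d=2$, $\Lambda=2\pi\mathbb Z^2$ and $J=\{1,2\}$. Consider

$$y_0^1=(\cos5x_1,\ 0),\qquad y_0^2=(\cos(3x_1+4x_2),\ 0).$$

The symmetries of each pattern act transitively on its level sets. Since $3^2+4^2=5^2$, a rotation maps one pattern to the other. By Theorem 3, the exactly reachable targets are

$$y_T^1=\Psi(\cos5x_1),\qquad y_T^2=\Psi(\cos(3x_1+4x_2)),$$

with one continuous profile $\Psi:[-1,1]\to\mathbb R^2$ for both members. The rotation does not preserve $\Lambda$. So the isometries of the torus alone would not give the correct condition.

Now replace $y_0^2$ by $(\cos(3x_1+3x_2),0)$. The wavelengths differ, and no isometry relates the two patterns. The exactly reachable targets are

$$y_T^1=\Psi_1(\cos5x_1),\qquad y_T^2=\Psi_2(\cos(3x_1+3x_2)),$$

with two independent continuous profiles. Both initial states take the same values, so for $L=0$ we would necessarily have $\Psi_1=\Psi_2$. Here the diffusion term is what allows the network to perform two different tasks.

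## 6 Conclusion

For system (1) with at least two channels, we have characterized the trajectories that a compact ensemble with at most finitely many constant members can follow with arbitrary accuracy. The only restriction is that the Euclidean symmetries of the initial states persist. Neither the number of neurons nor the number of controls depends on the ensemble, and the diffusion coefficients may be equal.

Several questions remain. Our construction nests fast oscillations and gives no useful bound on the size of the controls. Such a bound would be needed for a turnpike analysis of the kind proposed in [11]. We also do not know which full target states can be reached exactly with bounded controls. Finally, Lemma 4 uses no Euclidean geometry, whereas Theorem 1 uses both flatness and recurrence. General bounded domains would require a different separation argument.
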